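\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P_c}
\newcommand{\ot}{\overline\tau}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Validity and breakdown of the kinetic description of the Cucker-Smale model with delayed communication weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

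\begin{abstract}
We study the kinetic limit of the Cucker-Smale model whose symmetric communication weights depend on the delayed positions of both agents, a problem left open by Pignotti and Tr\'elat. For agents that move freely before the initial time, we derive a closed kinetic system on the usual phase space, under an explicit condition on the delay and on the spread of the velocities. Without such a condition, smooth densities can blow up in finite time. For the potential $(1+r^2)^{-\beta}$, $\beta>0$, small constant delays preserve the smoothness of all compactly supported densities if and only if $\beta>1/2$. The critical delay is then of order $\lambda^{-1}\sqrt{1-1/(2\beta)}$, where $\lambda$ is the coupling strength. Moreover, for every $\beta>0$ and for delays below a threshold independent of the data, we construct a Vlasov equation without memory whose solutions track, exponentially fast, all mean-field solutions with bounded initial histories.
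\end{abstract}

\section{Introduction}

A large group of interacting agents is usually described by its density in phase space. For the Cucker-Smale model \cite{CS}, this density solves the kinetic equation
\begin{equation}\label{vlasov0}
\partial_t\mu+v\cdot\nabla_x\mu+\dv_v(\xi_0[\mu_t]\,\mu)=0,\qquad
\xi_0[\mu](x,v)=\lambda\int\psi(|x-y|)(w-v)\,d\mu(y,w),
\end{equation}
where $\lambda>0$ is the coupling strength and $\psi$ is the potential (see \cite{HL,HT}). When $\psi$ is smooth and bounded, smooth compactly supported densities stay smooth for all times. We ask what remains of this description when the agents communicate with a delay.

\paragraph{Cucker-Smale with delayed weights.}
Pignotti and Tr\'elat \cite{PT} studied the following system in $\R^d$, $d\ge1$:
\begin{equation}\label{model}
\boxed{
\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\frac\lambda N\sum_{j\ne i}\psi\big(|x_i(\hat t)-x_j(\hat t)|\big)\big(v_j(\hat t)-v_i(t)\big),\qquad \hat t=t-\tau(t).
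\end{aligned}}
\end{equation}
As in their work, the delay is a Lipschitz function, here defined on $\R$, with
\begin{equation}\label{delay}
0\le\tau(t)\le\ot,\qquad |\tau'(t)|\le c<1 .
\end{equation}
The initial data, or \emph{histories}, are curves $x_i\in C^1([-\ot,0];\R^d)$, with $v_i=\dot x_i$. We call the histories \emph{free} if each $v_i$ is constant on $[-\ot,0]$, as in the simulations of \cite{PT}.

We assume throughout that $\psi:[0,\infty)\to(0,1]$ is nonincreasing and nonconstant, that $\psi(0)=1$, and that $\phi(x)=\psi(|x|)$ is smooth on $\R^d$ with bounded derivatives. The main example is
\begin{equation}\label{CSpot}
\psi(r)=(1+r^2)^{-\beta},\qquad\beta>0 .
\end{equation}

The consensus estimates of \cite{PT} do not depend on $N$, and that paper ends by asking for the kinetic equation associated with \eqref{model}. The obstacle is the term $x_i(\hat t)$. The force on an agent depends on where this agent was, and the phase-space density does not record that information. For the agents to follow a force field on phase space, one needs the present state of an agent to determine its past position.

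We find out when this is the case. Take the potential \eqref{CSpot}, a constant delay $\tau$ and free histories, and let $V_*(\tau)$ be the largest spread of initial velocities for which smooth compactly supported densities never blow up. Theorem \ref{thm:CS} gives the following picture, where $c_1,c_2$ are absolute constants.
\begin{itemize}
\item If $\beta>1/2$, then $V_*(\tau)$ is infinite for $\lambda\tau\le c_1\sqrt{1-1/(2\beta)}$ and finite for $\lambda\tau\ge c_2\sqrt{1-1/(2\beta)}$.
\item If $\beta\le1/2$, then $V_*(\tau)$ is finite for every $\tau>0$. As $\lambda\tau\to0$, $\tau V_*$ is of order $(\lambda\tau)^{-2/(1-2\beta)}$ for $\beta<1/2$, and $\log(\tau V_*)$ is of order $(\lambda\tau)^{-2}$ for $\beta=1/2$.
\item For every $\beta>0$, $\log(\tau V_*)\sim-\lambda\tau$ as $\lambda\tau\to\infty$.
\end{itemize}
The lower bounds on $V_*$ are obtained by solving a closed kinetic system. Recall that $\beta\le1/2$ is the range of unconditional flocking \cite{CS,HL,RC}. It is therefore exactly in this range that every positive delay destroys the kinetic description of some smooth data.

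The mechanism is the following. A group passing by at speed $V$ changes the velocities of the other agents, within one delay, by an amount of order $\lambda\int_0^{V\tau}\psi$. These agents then compare their new velocities with the old velocities of their neighbours, using weights that depend on their old positions. If the change of velocity is large, the resulting force folds the phase space. The change is bounded independently of $V$ precisely when $\psi$ is integrable.

\paragraph{State of the art.}
Firstly, when the weights are functions of $x_i(t)-x_j(\hat t)$, the force depends on the present state of the agent only. A delayed Vlasov equation was derived in that setting by Choi and Haskovec \cite{CH}, and extended in \cite{CP,Ci}. For such weights, Rodriguez Cartabia \cite{RC} proved flocking for all delays when $\psi$ is not integrable. Recent flocking results for finitely many agents whose own state is also delayed can be found in \cite{CHP}.

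Secondly, mean-field limits of delayed systems can be formulated for measures on a space of trajectories. This was done by Pinasco, Rodriguez Cartabia and Saintier \cite{PRS}, and by Haskovec \cite{H} for a model with finite propagation speed. It does not give an equation on phase space. The work closest to ours is \cite[Section 4]{HM}. There, for a model with reaction-type delay, Haskovec and Markou write a formal kinetic equation containing the inverse of the characteristic map, and point out that this inverse may not exist. Our system \eqref{kin} is an Eulerian form of this idea. To our knowledge, neither its global solvability nor its breakdown was known for \eqref{model}.

Thirdly, the reduction of an equation with a small delay to an equation without delay goes back to Ryabov and Driver (see \cite{Dr,Ch,AP}), and we use their fixed point scheme in exponentially weighted spaces. Time-dependent Lipschitz coefficients have also been allowed in such constructions, for instance in \cite{AH}. In \eqref{model}, the Lipschitz constant of the force is proportional to the spread $V$ of the velocities, so a direct application requires $\lambda\ot^2V$ to be small. We go beyond this restriction by a dispersion estimate, valid on a convex invariant set of trajectories. Integrating the force in time along almost straight trajectories is an idea of Pfaffelmoser and Schaeffer \cite{Pf,Sch} for the Vlasov-Poisson system.

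\paragraph{Framework and structure of the paper.}
Section \ref{sec:mf} constructs the limit $N\to\infty$ at the level of trajectories, by standard arguments. In Section \ref{sec:kin} we prove the dispersion estimate and derive the kinetic system for free histories (Theorem \ref{thm:kin}). In Section \ref{sec:vl} we treat arbitrary bounded histories: for small delays, they are asymptotically governed by a Vlasov equation without memory (Theorem \ref{thm:vl}). These results allow time-varying delays. Section \ref{sec:bd} proves the breakdown for constant delays (Theorem \ref{thm:bd}), and Section \ref{sec:CS} compares the two sets of conditions for the potentials \eqref{CSpot}.

\section{The mean-field limit: Lagrangian analysis}\label{sec:mf}

\paragraph{Notations.}
For $z=(x,v)\in\R^{2d}$ we set $|z|=\max\{|x|,|v|\}$. We denote by $\cP$ the set of compactly supported probability measures on $\R^{2d}$, and by $W_1$ the Wasserstein distance. Solutions of kinetic equations are distributional solutions which are weakly continuous in time, with supports bounded on bounded time intervals. We set
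\[
L=\max|\psi'|,\qquad \theta(r)=\sup_{s\ge r}|\psi'(s)|,\qquad
\Psi(R)=\int_0^R\psi,\qquad \Theta(R)=\int_0^R\theta .
\]
The maximum exists because $\psi'$ is integrable and uniformly continuous. The main parameter of the problem is
\[
\Lambda(V)=\lambda^2\,\ot^2\,L\,\Psi(V\ot),\qquad V\in(0,\infty].
\]
Taking $\ot$ as the unit of time replaces $\lambda$ by $\lambda\ot$ and $V$ by $V\ot$, and leaves $c$ unchanged. \emph{In all proofs we assume that $\ot=1$.}

Given $V\in(0,\infty]$, let $\chi$ be the projection of $\R^d$ onto the closed ball of radius $V$ centered at $0$. It is $1$-Lipschitz, and it is the identity if $V=\infty$. For two curves $x,y$ we put
\[
k(x,y)(t)=\lambda\,\phi\big(y(\hat t)-x(\hat t)\big)\,\chi\big(\dot y(\hat t)-\dot x(t)\big).
\]
Let $(\Omega,P)$ be a probability space of labels, with expectation $\E$. We consider the system
\begin{equation}\label{mf}
\ddot x_\omega(t)=F[x]_\omega(t):=\int_\Omega k(x_\omega,x_{\omega'})(t)\,dP(\omega')\qquad\text{for every }\omega\in\Omega .
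\end{equation}
We write $v_\omega=\dot x_\omega$ and $Z_\omega=(x_\omega,v_\omega)$. A \emph{bounded family of histories} is a bounded measurable map from $\Omega$ to $C^1([-\ot,0];\R^d)$. Its \emph{velocity diameter} $D$ is the diameter of the closed convex hull $K$ of $\{v_\omega(s):\omega\in\Omega,\ -\ot\le s\le0\}$.

\begin{Proposition}\label{prop:mf}
Consider a bounded family of histories, with law $P_0$.
\begin{enumerate}
\item[(i)] For every $V\in(0,\infty]$, \eqref{mf} has a unique solution for $t\ge0$ which is bounded on bounded time intervals. Its velocities remain in $K$. In particular, it is the same for all $V\ge D$. We call it then the \emph{mean-field solution}, and denote by $\mu_t$ the law of $Z(t)$.
\item[(ii)] Let $\mu'_t$ come from another bounded family of histories, with law $P_0'$. Let $\mu^N_t$ be the empirical measure of a solution of \eqref{model}, and $P_0^N$ that of its histories. Then
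\[
W_1(\mu'_t,\mu_t)\le Ce^{Ct}\,W_1(P'_0,P_0),\qquad
W_1(\mu^N_t,\mu_t)\le Ce^{Ct}\Big(W_1(P^N_0,P_0)+\frac1N\Big),
\]
where $C$ depends only on $\lambda$, $L$, $\ot$ and a bound for the velocity diameters.
\item[(iii)] If $\Psi(\infty)=\infty$, the mean-field solution flocks: the diameter of its positions stays bounded, and the diameter of the set of its velocities on $[t-\ot,\infty)$ decays exponentially in $t$.
\end{enumerate}
\end{Proposition}

Part (ii) is Dobrushin's argument \cite{Do}, used as in \cite{H,PRS}, and part (iii) adapts \cite{RC}.

\begin{proof}
(i) A solution satisfies $\dot v_\omega(t)=\int\gamma\,(v_{\omega'}(\hat t)-v_\omega(t))\,dP(\omega')$ with weights $\gamma\in[0,\lambda]$. Given $n\in\R^d$, let $M=\max_{w\in K}n\cdot w$ and $m(t)=\sup_{s\le t,\,\omega}(n\cdot v_\omega(s)-M)_+$. When $n\cdot v_\omega(t)>M$ we have $n\cdot\dot v_\omega(t)\le\lambda m(t)$. Hence $m(t)\le\lambda\int_0^tm$, so $m=0$ and the velocities remain in $K$. For $V<\infty$ the right-hand side of \eqref{mf} is bounded and globally Lipschitz, and Picard's method applies. The case $V=\infty$ reduces to any finite $V\ge D$.

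(ii) The same maximum principle holds for \eqref{model}. Hence \eqref{model} is \eqref{mf} on $\{1,\dots,N\}$, up to a diagonal term of size at most $C/N$. We realize the two families on one space by an optimal coupling, and apply Gronwall's lemma to $\E\sup_{s\le t}|Z(s)-Z'(s)|$.

(iii) Let $K_n$ be the closed convex hull of the velocities on $[2n-1,2n]$, and $D_n$ its diameter. By (i), $K_n$ contains all later velocities. Up to time $2n+2$, the diameter of the positions is at most $R_n=R+2\sum_{j=0}^nD_j$, where $R$ bounds it on $[-1,0]$. Let $t\in[2n+1,2n+2]$. Duhamel's formula expresses $v_\omega(t)$ as an average of $v_\omega(2n)$ and of the velocities $v_{\omega'}(\hat s)$, $2n\le s\le t$. The latter have a weight at least $\gamma_n\,ds\,dP(\omega')$, where $\gamma_n=\lambda e^{-2\lambda}\psi(R_n)$. Therefore
\[
v_\omega(t)\in\gamma_n\int_{2n}^{2n+1}\E v(\hat s)\,ds+(1-\gamma_n)K_n ,
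\]
and $D_{n+1}\le(1-\gamma_n)D_n$. It follows that
\[
\Psi(R_{n+1})-\Psi(R_n)\le2\psi(R_n)D_n\le2\lambda^{-1}e^{2\lambda}(D_n-D_{n+1}).
\]
Thus $\Psi(R_n)$ is bounded, hence so is $R_n$, and $\inf_n\gamma_n>0$.
\end{proof}

\begin{Remark}\label{rem:swap}
For arbitrary histories, $(\mu_s)_{-\ot\le s\le0}$ does not determine $\mu_t$, however small the delay. Take a constant delay and two labels of mass $1/2$, with the same state at time $-\tau/2$ and distinct positions at time $0$. Exchanging their histories before $-\tau/2$ does not change $\mu_s$ for $s\le0$. It changes $\dot v_1(0^+)$ by $\frac\lambda2\big(1-\phi(x_1(-\tau)-x_2(-\tau))\big)\big(v_2(-\tau)-v_1(-\tau)\big)$, which is nonzero in general. An exact kinetic description thus requires a rule for the histories, as in Section \ref{sec:kin}. For arbitrary histories we prove an asymptotic description in Section \ref{sec:vl}.
\end{Remark}

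\section{A closed kinetic system: dispersion analysis}\label{sec:kin}

\subsection{The main result}

To $\mu_0\in\cP$ we associate the free histories $x_z(t)=x+tv$, labelled by $z=(x,v)\in\Omega=\supp\mu_0$, with $P=\mu_0$. The velocity diameter of $\mu_0$ is that of this family.

We introduce a second unknown $Y(t,s,x,v)\in\R^d$, $-\ot\le s\le t$, which stands for the position at time $s$ of the agent whose state at time $t$ is $(x,v)$. The kinetic system is
\begin{equation}\label{kin}
\boxed{
\begin{aligned}
&\partial_t\mu+v\cdot\nabla_x\mu+\dv_v(\xi\mu)=0,\qquad \mu|_{t=0}=\mu_0,\\
&\partial_tY+v\cdot\nabla_xY+\xi\cdot\nabla_vY=0,\qquad Y(s,s,x,v)=x,\\
&\xi(t,x,v)=\mathbf 1_{t>0}\;\lambda\int\phi\big(Y(t,\hat t,x,v)-y\big)\,\chi(w-v)\,d\mu_{\hat t}(y,w).
\end{aligned}}
\end{equation}
We require $Y$ to be locally Lipschitz and to satisfy its equation almost everywhere, for each $s$. Our main assumption on $V\in(0,\infty]$ is
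\begin{equation}\label{H}
\lambda\ot\le\frac1{60},\qquad \lambda\ot\,\Theta(V\ot)\le\frac{1-c}{360},\qquad \Lambda(V)\le\frac{1-c}{2160}.
\end{equation}
For large delays we use instead a condition of classical type,
\begin{equation}\label{H'}
LV\ot\le e^{-1-\lambda\ot}.
\end{equation}

\begin{Theorem}\label{thm:kin}
Assume \eqref{H} or \eqref{H'}, and let $\mu_0\in\cP$ have velocity diameter at most $V$. Then \eqref{kin} has a unique global solution, and $\mu_t$ is the law of the mean-field solution with free histories. If $\mu_0$ has a density in $C_c^\infty$, then so has $\mu_t$ for every $t\ge0$.

Moreover, for solutions of \eqref{model} with free histories whose initial states lie in a fixed bounded set,
\[
W_1(\mu_t^N,\mu_t)\le Ce^{Ct}\Big(W_1(\mu_0^N,\mu_0)+\frac1N\Big),
\]
with $C$ independent of $N$ and $t$.
\end{Theorem}

\begin{Remark}
By Proposition \ref{prop:mf}, $\chi$ has no effect on the support of $\mu_t$. It only serves to define $Y$ on the whole phase space. If $\Psi(\infty)$ and $\Theta(\infty)$ are finite, \eqref{H} holds with $V=\infty$ for small $\ot$. There is then no truncation and no restriction on $\mu_0\in\cP$.
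\end{Remark}

\subsection{Proof of Theorem \ref{thm:kin}}

For an interval $I$ and $q\ge0$, we define the convex set
\[
\cA_q(I)=\big\{x\in C^1(I;\R^d)\ :\ |\dot x(t)-\dot x(s)|\le q\ \text{ whenever }|t-s|\le1\big\}.
\]
It puts no bound on the velocities themselves. Here is the dispersion estimate.

\begin{Lemma}\label{lem:disp}
Let $g:[0,\infty)\to[0,\infty)$ be nonincreasing and let $x,y\in\cA_q([s-1,s+1])$. Then
\[
\int_s^{s+1}g\big(|y(\hat t)-x(\hat t)|\big)\,\big|\chi\big(\dot y(\hat t)-\dot x(t)\big)\big|\,dt\le6\max\Big\{g(0)\,q,\ \frac1{1-c}\int_0^Vg\Big\}.
\]
\end{Lemma}

\begin{proof}
Let $u=\dot y(s)-\dot x(s)$. For all $t',t''\in[s-1,s+1]$ we have $|\dot y(t')-\dot x(t'')-u|\le2q$. If $|u|\le4q$, the integrand is at most $6g(0)q$.

Assume that $|u|>4q$, and set $m=\min\{V,|u|+2q\}$ and $\alpha=(1-c)m/3$. The second factor of the integrand is at most $m$. By \eqref{delay}, the function $\rho(t)=(y(\hat t)-x(\hat t))\cdot u/|u|$ satisfies
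\[
\dot\rho\ge(1-c)(|u|-2q)\ge\tfrac13(1-c)(|u|+2q)\ge\alpha
\]
almost everywhere on $[s,s+1]$. If $t_0$ minimizes $|\rho|$ on this interval, then $|\rho(t)|\ge\alpha|t-t_0|$. The integral is thus at most
\[
2m\int_0^1g(\alpha t)\,dt=\frac6{1-c}\int_0^\alpha g,
\]
and $\alpha\le V$.
\end{proof}

We set $Q=6\lambda\Psi(V)/(1-c)$ when working under \eqref{H}, and $Q=\lambda V$ when working under \eqref{H'}. In both cases,
\begin{equation}\label{impulse}
\int_s^{s+1}|k(x,y)(t)|\,dt\le\max\{q/10,\,Q\}\qquad\text{for }x,y\in\cA_q([s-1,s+1]).
\end{equation}
This follows from Lemma \ref{lem:disp} with $g=\psi$ in the first case, and from $|k|\le\lambda V$ in the second.

Let $I_T=(-\infty,T]$, with $I_\infty=\R$. For curves $\zeta$ and forces $h$ on $I_T$, and for $\sigma>0$, we define
\[
\|\zeta\|_\sigma=\sup_{t\in I_T}e^{\sigma t}\max\{\sigma|\zeta(t)|,|\dot\zeta(t)|\},\qquad
\cI_Th(t)=\int_t^T(s-t)\,h(s)\,ds .
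\]
Then $(\cI_Th)'(t)=-\int_t^Th$ and $(\cI_Th)''=h$, so that
\begin{equation}\label{Inorm}
\|\cI_Th\|_\sigma\le[h]_\sigma:=\sup_{t\in I_T}e^{\sigma t}\int_t^T|h(s)|\,ds .
\end{equation}
If $T<\infty$, the elements of $\cA_Q(I_T)$ grow at most quadratically at $-\infty$, and $\cA_Q(I_T)$ is complete for $\|\cdot\|_\sigma$. For $z=(x,v)$ we write $\ell_{T,z}(t)=x+(t-T)v$.

\begin{Lemma}\label{lem:lip}
Let $T\le\infty$ and $x_0,x_1,y_0,y_1\in\cA_Q(I_T)$. Under \eqref{H}, for $\sigma\in\{1,2\}$,
\begin{equation}\label{lip}
[k(x_1,y_1)-k(x_0,y_0)]_\sigma\le\tfrac14\big(\|x_1-x_0\|_\sigma+\|y_1-y_0\|_\sigma\big).
\end{equation}
Under \eqref{H'}, for $\sigma=1+\lambda$,
\begin{equation}\label{lip'}
[k(x_1,y_0)-k(x_0,y_0)]_\sigma\le(1-\sigma^{-2})\,\|x_1-x_0\|_\sigma .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\delta=\|x_1-x_0\|_\sigma+\|y_1-y_0\|_\sigma$. For $\eta\in[0,1]$, the curves $x_\eta=(1-\eta)x_0+\eta x_1$ and $y_\eta=(1-\eta)y_0+\eta y_1$ belong to $\cA_Q(I_T)$. We differentiate the Lipschitz function $\eta\mapsto k(x_\eta,y_\eta)(s)$. Since $\hat s\ge s-1$, we obtain
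\begin{equation}\label{pointwise}
|k(x_1,y_1)(s)-k(x_0,y_0)(s)|\le\Big(\lambda+\frac{B(s)}\sigma\Big)e^\sigma e^{-\sigma s}\,\delta ,
\end{equation}
where
\[
B(s)=\lambda\int_0^1\theta\big(|y_\eta(\hat s)-x_\eta(\hat s)|\big)\,\big|\chi\big(\dot y_\eta(\hat s)-\dot x_\eta(s)\big)\big|\,d\eta .
\]
By Lemma \ref{lem:disp} with $g=\theta$, and by \eqref{H}, the integral of $B$ over any unit interval of $I_T$ is at most
\[
6\lambda\max\Big\{LQ,\frac{\Theta(V)}{1-c}\Big\}=\frac{\max\{36\Lambda(V),\,6\lambda\Theta(V)\}}{1-c}\le\frac1{60}.
\]
We integrate \eqref{pointwise} over $[t+n,t+n+1]\cap I_T$ and sum over $n\ge0$. The left-hand side of \eqref{lip} is then at most
\[
\frac{(1+1/\sigma)\,e^\sigma}{1-e^{-\sigma}}\cdot\frac\delta{60}.
\]
The first factor is less than $13$ for $\sigma=1$ and for $\sigma=2$, which proves \eqref{lip}.

Under \eqref{H'} we have $LVe^\sigma\le1$. When $y_1=y_0$, the only velocity that varies is taken at time $s$. The difference of the forces is therefore at most
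\[
\Big(\lambda+\frac{\lambda LVe^\sigma}\sigma\Big)e^{-\sigma s}\delta\le\frac{(\sigma-1)(\sigma+1)}\sigma\,e^{-\sigma s}\delta ,
\]
and \eqref{lip'} follows by integration.
\end{proof}

We can now prove the theorem.

\medskip\noindent\emph{Step 1: the trajectories belong to $\cA_Q$.}
Let $(x_z)_{z\in\supp\mu_0}$ be the mean-field solution, extended by free motion to all $t\le0$. For every $z\in\R^{2d}$ we define $x_z$ by
\begin{equation}\label{test}
\ddot x_z=\mathbf 1_{t>0}\int k(x_z,x_{z'})\,d\mu_0(z'),\qquad (x_z,\dot x_z)(0)=z .
\end{equation}
The right-hand side is locally Lipschitz in $x_z$ and has linear growth. Hence $x_z$ is uniquely and globally defined, and $\Phi_t(z)=(x_z(t),\dot x_z(t))$ is locally Lipschitz in $(t,z)$.

Fix $z$ and $T>0$. Let $q<\infty$ be the least number such that $x_z$ and all the $x_{z'}$, $z'\in\supp\mu_0$, lie in $\cA_q(I_T)$. By \eqref{impulse}, $q\le\max\{q/10,Q\}$. Hence $q\le Q$.

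\medskip\noindent\emph{Step 2: $\Phi_T$ is invertible.}
Given $p\in\R^{2d}$, consider the map
\[
x\longmapsto\ell_{T,p}+\cI_T\Big(\mathbf 1_{t>0}\int k(x,x_{z'})\,d\mu_0(z')\Big).
\]
By \eqref{impulse} it sends $\cA_Q(I_T)$ into itself. By \eqref{Inorm} and Lemma \ref{lem:lip} it is a contraction for $\|\cdot\|_\sigma$, with $\sigma=1$ or $\sigma=1+\lambda$. By Step 1, its fixed points are exactly the curves $x_z$ such that $\Phi_T(z)=p$. Hence $\Phi_T$ is a bijection of $\R^{2d}$. Since $\|\ell_{T,p}-\ell_{T,p'}\|_\sigma\le Ce^{\sigma T}|p-p'|$, we also get
\begin{equation}\label{inverse}
|z-z'|\le Ce^{\sigma T}\,|\Phi_T(z)-\Phi_T(z')|,
\end{equation}
with $C$ independent of $T$. It follows that $(t,z)\mapsto(t,\Phi_t(z))$ is a locally bi-Lipschitz homeomorphism.

\medskip\noindent\emph{Step 3: existence and uniqueness.}
Set $\mu_t=\Phi_t\#\mu_0$ and $Y(t,s,p)=x_z(s)$, where $z=\Phi_t^{-1}(p)$. With $\xi$ as in \eqref{kin}, equation \eqref{test} says that $\Phi_t$ is the flow of the field $(v,\xi)$. The function $Y$ is locally Lipschitz and constant along this flow. Hence $(\mu,Y)$ solves \eqref{kin}.

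Conversely, for any solution of \eqref{kin}, the field $(v,\xi)$ is locally Lipschitz in $(x,v)$ and has linear growth. Its flow transports $\mu$. This flow is locally bi-Lipschitz and so preserves null sets, and the chain rule shows that $Y$ is constant along it. The characteristics issued from $\supp\mu_0$ therefore solve \eqref{mf}, and the others solve \eqref{test}. These problems have unique solutions.

\medskip\noindent\emph{Step 4: regularity and convergence.}
Let $\mu_0$ have a density in $C_c^\infty$, so that $K$ has nonempty interior. Let $\widetilde\Phi_t$ be defined by \eqref{test} without truncation. It is a smooth map, by the smooth dependence of solutions of delay equations on their data. By Proposition \ref{prop:mf}(i), applied with $z$ as an additional label of mass zero, $\widetilde\Phi_t=\Phi_t$ on $\R^d\times K$. This set is the closure of its interior, so \eqref{inverse} shows that $\widetilde\Phi_t$ is injective and has an invertible differential there. It is thus a diffeomorphism on a neighbourhood of $\supp\mu_0$, and $\mu_t$ has a density in $C_c^\infty$. The last assertion of the theorem is Proposition \ref{prop:mf}(ii). \qed

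\section{Arbitrary histories: a Vlasov equation without memory}\label{sec:vl}

\subsection{The main result}

\begin{Theorem}\label{thm:vl}
Assume \eqref{H}. There is a field $\Xi[t,\nu](x,v)$, defined for $t\in\R$ and $\nu\in\cP$, and independent of $t$ if the delay is constant, with the following properties.
\begin{enumerate}
\item[(a)] For every $\nu_0\in\cP$, the equation
\begin{equation}\label{vl}
\partial_t\nu+v\cdot\nabla_x\nu+\dv_v\big(\Xi[t,\nu_t]\,\nu\big)=0
\end{equation}
has a unique solution on $\R$. Its characteristics solve the delayed system \eqref{mf} for all $t\in\R$. (This system is truncated only if $V<\infty$.)
\item[(b)] Let $\mu_t$ be the law of the mean-field solution issued from a bounded family of histories. Assume that its velocity diameter is at most $V$, or that $\Psi(\infty)=\infty$. Then exactly one solution of \eqref{vl} satisfies
\[
W_1(\mu_t,\nu_t)=O\big(e^{-2t/\ot}\big)\qquad\text{as }t\to+\infty .
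\]
\end{enumerate}
\end{Theorem}

No flocking assumption is made when $\psi$ is integrable. In the following consequence, the threshold does not depend on the data.

\begin{Corollary}\label{cor:vl}
Assume that $\Theta(\infty)<\infty$, which is true for \eqref{CSpot}. There is $\tau_0>0$, depending only on $\lambda$, $\psi$ and $c$, such that for $\ot\le\tau_0$ the conclusion of (b) holds, with a single field $\Xi$, for all bounded families of histories.
\end{Corollary}

\begin{proof}
Take $V=\infty$ if $\Psi(\infty)<\infty$. Otherwise take $V=1/(L\ot)$, so that $\Theta(V\ot)\le1$ and $L\Psi(V\ot)\le1$. In both cases \eqref{H} holds for small $\ot$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vl}}

We call \emph{special solution} on $I_T$ a measurable family of curves in $\cA_Q(I_T)$ which solves \eqref{mf} on the whole of $I_T$, and whose state at each time has a compactly supported law. The name comes from the theory of Ryabov and Driver.

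\begin{Lemma}\label{lem:back}
Let $T<\infty$, and let $p:\Omega\to\R^{2d}$ be measurable with law in $\cP$. There is exactly one special solution on $I_T$ with $Z(T)=p$. Two special solutions on the same space $\Omega$ satisfy, for $t\le T$ and every $\omega$,
\begin{equation}\label{back}
|Z_\omega(t)-Z'_\omega(t)|\le2e^{T-t}\big(|Z_\omega(T)-Z'_\omega(T)|+\E|Z(T)-Z'(T)|\big).
\end{equation}
\end{Lemma}

\begin{proof}
Consider the measurable families in $\cA_Q(I_T)$ with state $p$ at time $T$. The distance $\sup_\omega\|x_\omega-x'_\omega\|_1$ is finite and complete on this set. By \eqref{impulse}, \eqref{Inorm} and \eqref{lip}, the map $x\mapsto\ell_{T,p}+\cI_TF[x]$ preserves the set and has Lipschitz constant at most $1/2$. Its fixed point is the required solution.

For two special solutions, set $\delta_\omega=\|x_\omega-x'_\omega\|_1$ and $\varepsilon_\omega=e^T|Z_\omega(T)-Z'_\omega(T)|$. Since $\|\ell_{T,z}\|_1\le e^T|z|$, estimate \eqref{lip} gives
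\[
\delta_\omega\le\varepsilon_\omega+\tfrac14\delta_\omega+\tfrac14\E\delta .
\]
Hence $\E\delta\le2\E\varepsilon$ and $\delta_\omega\le\frac43\varepsilon_\omega+\frac23\E\varepsilon$, which implies \eqref{back}.
\end{proof}

\noindent\emph{Step 1: the field.}
Apply the lemma with $(\Omega,P)=(\R^{2d},\nu)$ and $p$ equal to the identity. We denote the solution by $X^{T,\nu}$ and define
\begin{equation}\label{Xi}
\Xi[T,\nu](z)=\int k\big(X^{T,\nu}_z,X^{T,\nu}_{z'}\big)(T)\,d\nu(z').
\end{equation}
For a constant delay, translation invariance shows that $\Xi$ does not depend on $T$. In general it is measurable in $T$, because the Picard iterates started from straight lines depend continuously on $T$. The definition of $\cA_Q$ gives
\[
|\Xi[T,\nu](x,v)|\le\lambda\Big(|v|+\int|w|\,d\nu(y,w)+Q\Big).
\]
We next apply \eqref{back} on $\Omega=\R^{2d}\times\R^{2d}$, equipped with an optimal coupling of $\nu$ and $\nu'$. We obtain
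\[
|\Xi[T,\nu](z)-\Xi[T,\nu'](z')|\le C_R\big(|z-z'|+W_1(\nu,\nu')\big)
\]
whenever $z,z'$ and the two supports lie in the ball of radius $R$. Consequently, every solution of \eqref{vl} is transported by its characteristics, and Gronwall's lemma gives uniqueness in both directions of time, as in \cite{Do}.

Let $x$ be a special solution on $\R$, and let $\nu_t$ be the law of $Z(t)$. The uniqueness in Lemma \ref{lem:back} shows that $x_\omega=X^{T,\nu_T}_{Z_\omega(T)}$ on $I_T$. Thus $\dot v_\omega(T)=\Xi[T,\nu_T](Z_\omega(T))$ for every $T$. In other words, \emph{the law of a special solution on $\R$ solves \eqref{vl}, and its curves are characteristics.}

\medskip\noindent\emph{Step 2: proof of (a).}
We continue $(X^{0,\nu_0}_z)_{z\in\supp\nu_0}$ to $t>0$ by Proposition \ref{prop:mf}(i). Any other $z$ can be added as a label of mass zero. The least $q$ such that all the curves lie in $\cA_q(I_T)$ is finite and satisfies $q\le\max\{q/10,Q\}$. We therefore have a special solution on $\R$, and Step 1 applies.

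\medskip\noindent\emph{Step 3: proof of (b).}
Let $x$ be the mean-field solution. By Proposition \ref{prop:mf}(i) or (iii), there is an integer $n_0\ge0$ such that $x$ solves \eqref{mf}, with the given $V$, for $t\ge n_0$. Let $q_n\le D$ be the least $q$ such that all the $x_\omega$ lie in $\cA_q([n-1,\infty))$. By \eqref{impulse},
\[
q_{n+1}\le\max\{q_n/10,Q\}\qquad\text{for }n\ge n_0 .
\]
We can thus fix $n>n_0$ with $q_n\le Q$. Let $\bar x_\omega\in\cA_Q(\R)$ be equal to $x_\omega$ on $[n-1,\infty)$ and affine before. The defect $h=F[\bar x]-\ddot{\bar x}$ is bounded by $2\lambda D$ and vanishes for $t\ge n$. Hence $\sup_\omega[h_\omega]_2<\infty$, where now $T=\infty$.

Consider the complete space of measurable families $y$ in $\cA_Q(\R)$ with $\sup_\omega\|y_\omega-\bar x_\omega\|_2<\infty$, and the map
\[
y\longmapsto\bar x+\cI_\infty\big(F[y]-F[\bar x]+h\big).
\]
By \eqref{Inorm} and \eqref{lip} with $\sigma=2$, it is well defined and has Lipschitz constant at most $1/2$. The image of $y$ has second derivative $F[y]$, so its curves lie in $\cA_Q(\R)$ by \eqref{impulse}. The fixed point is a special solution on $\R$. Its states differ from those of $x$ by $O(e^{-2t})$, uniformly in $\omega$, and its law is the required solution.

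Let $\nu'$ be another solution with this property. By Step 2 it is also the law of a special solution. We couple $\nu_T$ and $\nu'_T$ optimally and use \eqref{back}, which gives
\[
W_1(\nu_0,\nu'_0)\le4e^T\,W_1(\nu_T,\nu'_T)=O(e^{-T}).
\]
Letting $T\to\infty$, we conclude that $\nu=\nu'$. \qed

\section{Breakdown of the kinetic description}\label{sec:bd}

\subsection{The main result}

In this section the delay is constant, $\tau\equiv\ot$, the histories are free, and there is no truncation. We denote by $\mu_t$ the law of the mean-field solution issued from a probability density $f_0$.

\begin{Theorem}\label{thm:bd}
Assume that $\Lambda(V)>24$ for some $V<\infty$.
\begin{enumerate}
\item[(a)] There are $f_0\in C_c^\infty(\R^{2d})$, of velocity diameter at most $V$, and $t_0\in(0,\tau)$ such that $\mu_{t_0}$ does not have a bounded density.
\item[(b)] If $\phi$ is real analytic, there is $f_0\in C_c^\infty(\R^{2d})$ for which no Borel field $\xi$ satisfies $\ddot x_z(t)=\xi(t,x_z(t),\dot x_z(t))$ for $dt\otimes\mu_0$-almost every $(t,z)\in(0,\tau)\times\R^{2d}$.
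\item[(c)] If $\Psi(\infty)<\infty$, then for every $T>0$ there is $f_0\in C_c^\infty(\R^{2d})$ such that $\mu_t$ has a smooth density for $t\in[0,T]$, while $\mu_{t_0}$ has no bounded density for some $t_0\in(T,T+2\tau)$.
\end{enumerate}
In (b) and (c), the velocity diameter of $f_0$ may exceed $V$.
\end{Theorem}

\begin{Remark}
A kinetic equation whose force is locally bounded and locally Lipschitz in $(x,v)$, uniformly in time, propagates bounded compactly supported densities. Part (a) therefore excludes every such equation, however its force depends on the past. Part (b) shows that the agents do not follow a rough force field either. Part (c) shows that, for integrable potentials, the blow-up is not an initial layer effect.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:bd}}

Let $\Phi_t$ be defined by \eqref{test}. For $t>0$ this equation reads
\begin{equation}\label{lin}
\dot v(t)=j\big(t,x(t-1)\big)-\varrho\big(t,x(t-1)\big)\,v(t),\qquad
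(\varrho,j)(t,x)=\lambda\int\phi(x-y)\,(1,w)\,d\mu_{t-1}(y,w).
\end{equation}
By the method of steps, $\Phi_t$ is smooth in $z$. By Proposition \ref{prop:mf}(ii), $\Phi_t$ and $D\Phi_t$ depend continuously on $\mu_0$, locally uniformly in $(t,z)$, for weak convergence with uniformly bounded supports. We will find an atomic measure $\mu_0$ for which $\det D\Phi_t(0)$ changes sign, and then regularize it.

\begin{Lemma}\label{lem:wr}
Let $a$ and $b\ge0$ be continuous on $[0,1]$, and $A(t)=\int_0^ta$. Let $\zeta_1,\zeta_2\in C^1([-1,1])$ solve
\begin{equation}\label{var}
\ddot\zeta(t)=-a(t)\,\dot\zeta(t)+b(t)\,\zeta(t-1)
\end{equation}
on $(0,1)$. Assume that $\zeta_1(s)=1$ and $\zeta_2(s)\le s$ on $[-1,0]$, and that $\zeta_2(0)=0$ and $\dot\zeta_2(0)=1$. If
\begin{equation}\label{crit}
\int_0^1(1-t)\,e^{A(t)}\,b(t)\,dt>1,
\end{equation}
then $J=\zeta_1\dot\zeta_2-\zeta_2\dot\zeta_1$ is negative at some $t_1\in(0,1)$.
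\end{Lemma}

\begin{proof}
Suppose that $J\ge0$ on $[0,1]$. Since $(e^A\dot\zeta_1)'=e^Ab\ge0$, we have $\zeta_1\ge1$. Since $(\zeta_2/\zeta_1)'=J/\zeta_1^2\ge0$, we have $\zeta_2\ge0$ on $[0,1]$. Therefore
\[
(e^AJ)'=e^Ab\,\big(\zeta_1(t)\zeta_2(t-1)-\zeta_2(t)\big)\le-(1-t)\,e^Ab .
\]
As $J(0)=1$, \eqref{crit} gives $J(1)<0$, a contradiction.
\end{proof}

\noindent\emph{Step 1: two groups and a test agent.}
We place all agents on the first coordinate axis, which we identify with $\R$. Let $r_1,r_2\ge0$. The measure $\mu_0^*$ consists of two groups of mass $1/2$, with histories
\[
x_1(t)=-r_1,\qquad x_2(t)=r_2+V(t+1),\qquad -1\le t\le0 .
\]
We follow the test agent $x_0$ issued from $z=0$. On $[0,1]$ its velocity $v_0$ stays in $[0,V]$ and solves
\begin{equation}\label{v0}
\dot v_0=-a\,v_0+\frac\lambda2V\psi(r_2+Vt),\qquad v_0(0)=0,\qquad a(t)=\frac\lambda2\big(\psi(r_1)+\psi(r_2+Vt)\big).
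\end{equation}
The derivative of the force with respect to the delayed position of the agent is a sum of matrices proportional to $(w-v)\otimes\nabla\phi$. Both vectors are parallel to the axis, so this derivative equals $b\,e_1\otimes e_1$ for a scalar $b$. Here
\begin{equation}\label{b}
b(t)=\frac\lambda2\Big(|\psi'(r_1)|\,v_0(t)+|\psi'(r_2+Vt)|\,\big(V-v_0(t)\big)\Big)\ge0 .
\end{equation}
The linearized equation is thus \eqref{var} along the axis, and $\ddot\zeta=-a\dot\zeta$ in the transverse directions. Taking $\zeta_1(s)=1$ and $\zeta_2(s)=s$ on $[-1,0]$, we find
\[
\det D\Phi_t(0)=e^{-(d-1)A(t)}J(t).
\]
Choose $r_2=0$, and $r_1$ such that $|\psi'(r_1)|=L$. By \eqref{v0} and the concavity of $\Psi$,
\[
e^{A(t)}v_0(t)\ge\frac\lambda2\Psi(Vt)\ge\frac\lambda2\,t\,\Psi(V).
\]
The integral in \eqref{crit} is then at least $\frac14\Lambda(V)\int_0^1t(1-t)\,dt=\Lambda(V)/24>1$. Hence $\det D\Phi_{t_1}(0)<0$ for some $t_1\in(0,1)$.

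\medskip\noindent\emph{Step 2: proof of (a).}
Condition \eqref{crit} is open, so we may build $\mu_0^*$ with a speed slightly less than $V$. We approximate $\mu_0^*$ by densities $f_0\in C_c^\infty$ with uniformly bounded supports, velocity diameter at most $V$, and $f_0(0)>0$. For a close enough approximation we still have $\det D\Phi_{t_1}(0)<0$. Thus $\det D\Phi_{t_0}(0)=0$ for some $t_0\in(0,t_1)$.

Let $B_r$ be the ball of radius $r$ centered at $0$. As $r\to0$, the set $\Phi_{t_0}(B_r)$ has volume $o(r^{2d})$. Its mass under $\mu_{t_0}$ is at least $\mu_0(B_r)\ge\frac12f_0(0)|B_r|$. Hence $\mu_{t_0}$ has no bounded density.

\medskip\noindent\emph{Step 3: proof of (b).}
If $\int|w|\,d\mu_0\le V$, then \eqref{lin} gives $|\dot v|\le\lambda(|v|+V)$ on $[0,1]$. There is thus a constant $C=C(\lambda)\ge1$ such that
\begin{equation}\label{proper}
|\Phi_t(z)|\le C(|z|+V),\qquad |z|\le C(|\Phi_t(z)|+V),\qquad 0\le t\le1 .
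\end{equation}
We now approximate $\mu_0^*$ by densities which are positive on the closed ball of radius $R=C(2C+1)V$. For a close enough approximation, $\int|w|\,d\mu_0\le V$ and $\det D\Phi_{t_1}(0)<0$.

By \eqref{proper}, $\Phi_{t_1}$ is properly homotopic to the identity, so it has degree $1$. By Sard's theorem there is $z_1$, with $|z_1|\le V$ and $\det D\Phi_{t_1}(z_1)<0$, whose image $p$ is a regular value. The degree formula provides a second preimage $z_2\ne z_1$, and $|z_2|\le R$ by \eqref{proper}.

The map $(t,z)\mapsto(t,\Phi_t(z))$ is a local diffeomorphism near $(t_1,z_1)$ and near $(t_1,z_2)$. The accelerations on these two branches define smooth fields $\xi_1$ and $\xi_2$ near $(t_1,p)$. Suppose that a field $\xi$ as in (b) exists. Since $f_0>0$ near $z_1$ and $z_2$, we have $\xi_1=\xi=\xi_2$ almost everywhere near $(t_1,p)$, and so $\xi_1=\xi_2$ there. Uniqueness for ordinary differential equations gives $\Phi_t(z_1)=\Phi_t(z_2)$ for $t$ near $t_1$.

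On $[0,1]$, equation \eqref{lin} is linear in $v$ with coefficients analytic in $t$, because the histories are straight lines and $\phi$ is analytic. The equality therefore extends to $t=0$, which contradicts $z_1\ne z_2$.

\medskip\noindent\emph{Step 4: proof of (c).}
Let $S=T+1$. We keep $x_0$ and $x_1$, and give the second group the history $x_2(t)=U(t+1-S)$. We study the limit $U\to\infty$ on the interval $[0,S+1]$.

As long as the three velocities deviate from their initial values by at most $U/4$, the velocity of the second group exceeds the others by an amount between $U/2$ and $3U/2$. Each force term coupling $x_2$ with $x_0$ or $x_1$ then has $L^1$ norm at most $3\lambda\Psi(\infty)$. By Gronwall's lemma, the deviations are bounded independently of $U$. For large $U$, this bound thus holds on all of $[0,S+1]$. Consequently, $r(t)=x_2(t-1)-x_0(t-1)$ satisfies $r(t)=U(t-S)+O(1)$ and $\dot r=U+O(1)$.

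The force of the second group on the test agent, and its contribution to the coefficient $b$ of \eqref{var}, are respectively
\[
\frac\lambda2\big(1+O(U^{-1})\big)\,\psi(|r|)\,\dot r
\qquad\text{and}\qquad
-\frac\lambda2\big(1+O(U^{-1})\big)\,\frac d{dt}\psi(|r|).
\]
Both are bounded in $L^1$, and both tend to $0$ in $L^1$ outside any neighbourhood of $S$. The same holds for the terms coupling the two groups. The integrals of the two displayed terms tend to $\lambda\Psi(\infty)$ and to $0$. Hence the three deviations tend to $0$ locally uniformly on $[0,S)$, and
\[
v_0(t)\to\lambda\Psi(\infty)\,e^{-a_0(t-S)}\quad\text{for }S<t<S+1,\qquad a_0=\frac\lambda2\psi(r_1).
\]

The solutions of \eqref{var} with given histories are Lipschitz uniformly in $U$, so the contribution of the second group to $b$ disappears in the limit. These solutions converge, together with their derivatives at $t\ne S$, to the solutions of \eqref{var} with
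\[
a=a_0,\qquad b(t)=\tfrac12\Lambda(\infty)\,e^{-a_0(t-S)}\,\mathbf 1_{t>S}.
\]
On $[0,S]$, the limits are spanned by $\zeta_1=1$ and $\zeta_2(t)=(1-e^{-a_0(t-S)})/a_0\le t-S$, whose Wronskian is a positive multiple of the limit of $J$. We apply Lemma \ref{lem:wr} on $[S-1,S+1]$. The integral in \eqref{crit} equals $\Lambda(\infty)/4>1$. For large $U$, we conclude that $\det D\Phi_{t_1}(0)<0$ for some $t_1\in(S,S+1)$.

On $[0,T]$, the coefficient $b$ tends to $0$ in $L^1$ along each of the three trajectories. For large $U$, the Jacobian is therefore positive along them on $[0,T]$, and their states remain distinct. We fix such a $U$ and approximate $\mu_0^*$ by densities supported in shrinking neighbourhoods of the three initial states, with $f_0(0)>0$. For a close enough approximation, $\Phi_t$ is a diffeomorphism near $\supp f_0$ for all $t\in[0,T]$, and $\det D\Phi_{t_0}(0)=0$ for some $t_0\in(T,t_1)$. We conclude as in Step 2. \qed

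\section{The critical delay for the Cucker-Smale potentials}\label{sec:CS}

For a constant delay $\tau>0$ and free histories, let $V_*(\tau)$ be the supremum of the numbers $V$ with the following property: for every density $f_0\in C_c^\infty$ of velocity diameter at most $V$, the measure $\mu_t$ has a bounded density for all $t\ge0$. Theorems \ref{thm:kin} and \ref{thm:bd} give at once the following dichotomy.

\begin{Corollary}
Assume that $\Theta(\infty)<\infty$. If $\psi$ is integrable, then $V_*(\tau)=\infty$ for all small $\tau$. If $\psi$ is not integrable, then $V_*(\tau)<\infty$ for all $\tau>0$.
\end{Corollary}

For the potentials \eqref{CSpot}, the two theorems also match quantitatively.

\begin{Theorem}\label{thm:CS}
Let $\psi(r)=(1+r^2)^{-\beta}$ with $\beta>0$, in any dimension $d\ge1$. There are absolute constants $c_1,c_2>0$ such that the following holds.
\begin{enumerate}
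\item[(i)] If $\beta>1/2$, then $V_*(\tau)=\infty$ for $\lambda\tau\le c_1\sqrt{1-\frac1{2\beta}}$, and $V_*(\tau)<\infty$ for $\lambda\tau\ge c_2\sqrt{1-\frac1{2\beta}}$.
\item[(ii)] If $\beta\le1/2$, then $V_*(\tau)<\infty$ for all $\tau>0$. As $\lambda\tau\to0$, up to positive factors depending only on $\beta$,
\[
\tau V_*\asymp(\lambda\tau)^{-\frac2{1-2\beta}}\quad\text{if }\beta<\tfrac12,\qquad
\log(\tau V_*)\asymp(\lambda\tau)^{-2}\quad\text{if }\beta=\tfrac12 .
\]
\item[(iii)] For every $\beta>0$, $\log(\tau V_*)/(\lambda\tau)\to-1$ as $\lambda\tau\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The function $|\psi'|$ increases up to $r_*=(2\beta+1)^{-1/2}$ and then decreases. Hence
\[
L=2\beta r_*(1+r_*^2)^{-\beta-1},\qquad \Theta(\infty)=Lr_*+\psi(r_*)\le2 .
\]
With $\tau=1$ and $c=0$, Theorems \ref{thm:kin} and \ref{thm:bd} therefore give
\begin{equation}\label{both}
V_*\ge V\ \text{ if }\ \lambda\le\tfrac1{720}\ \text{ and }\ \lambda^2L\Psi(V)\le\tfrac1{2160},
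\qquad
V_*\le V\ \text{ if }\ \lambda^2L\Psi(V)>24 .
\end{equation}

(i) We have $\Psi(\infty)=\sqrt\pi\,\Gamma(\beta-\frac12)/(2\Gamma(\beta))$. The function $(1-\frac1{2\beta})L\Psi(\infty)$ of $\beta$ is continuous and positive on $(\frac12,\infty)$, and has finite positive limits at both ends. It thus lies between two positive absolute constants, and \eqref{both} gives the result.

(ii) As $V\to\infty$, $\Psi(V)\sim V^{1-2\beta}/(1-2\beta)$ if $\beta<\frac12$, and $\Psi(V)\sim\log V$ if $\beta=\frac12$. We conclude again by \eqref{both}.

(iii) Theorem \ref{thm:kin} under \eqref{H'} gives $V_*\ge e^{-1-\lambda}/L$. For the upper bound, let $\delta\in(0,1)$ and fix $r>0$ with $\psi(2r)>1-\delta$. We use the configuration of Step 1 of Section \ref{sec:bd} with $r_1=r_2=r$ and $V=e^{-(1-\delta)\lambda}$. For large $\lambda$ we have $V\le r$. Then \eqref{v0} and \eqref{b} give $a\ge\alpha:=\lambda\psi(2r)$ and $b\ge\lambda mV/2$, where $m=\min_{[r,2r]}|\psi'|>0$. The integral in \eqref{crit} is at least
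\[
\frac{\lambda mV}2\cdot\frac{e^\alpha-1-\alpha}{\alpha^2},
\]
which tends to infinity with $\lambda$. By Step 2 of Section \ref{sec:bd}, $V_*\le e^{-(1-\delta)\lambda}$ for large $\lambda$.
\end{proof}

\section{Conclusion and further comments}

The answer to the question of \cite{PT} depends on the number $\Lambda(V)=\lambda^2\ot^2L\int_0^{V\ot}\psi$. Under \eqref{H}, the limit of \eqref{model} with velocity diameter at most $V$ is described exactly by \eqref{kin} for free histories, and asymptotically by \eqref{vl} for all bounded histories. When the delay is constant and $\Lambda(V)>24$, the limit still exists as a law on trajectories, but some smooth densities blow up.

The constants have not been optimized. We have determined the order of the critical delay, not its exact value, and we do not know whether $\tau V_*(\tau)$ is monotone in $\tau$. The breakdown is proved for free histories, and we have not examined other rules for choosing them.

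\paragraph{Towards nonsymmetric weights.}
Lemma \ref{lem:disp} relies on the fact that fast agents soon stop interacting strongly. For the normalized nonsymmetric weights also considered in \cite{PT}, the weight of a pair is no longer bounded by a fixed integrable function of its distance, uniformly in $N$, and the lemma does not apply. Whether these weights admit a delay threshold independent of the data remains open.

\end{document}
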